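# A Nonlinear Sampling Theorem for Data-driven Dynamical Systems: Chaos Has No Nyquist Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a sampling theorem for deterministic dynamical systems at equilibrium that requires no band limitation. Among the interpolants of the samples that have the same statistics at every sampling phase, we select the one of least action. For analytic flows whose neutral directions come from commuting symmetries, and for non-resonant time-lags, this interpolant is the true signal exactly when the lag is below an explicit threshold. The threshold is the classical one for sums of sinusoids, half the period for limit cycles, and infinite for aperiodic signals of hyperbolic flows. In particular, every analytic observable of the Lorenz attractor is determined by its samples at every sampling rate, without knowledge of the equations. The principle yields a consistent estimator of the generator's spectral measure on the whole frequency axis from one trajectory, also under Gaussian noise of unknown covariance.

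## 1 Introduction

The spectrum of the generator $L$ of a dynamical system describes its oscillations and correlations. Data, however, are recorded at a time-lag $\Delta t$, and give direct access only to the Koopman operator $A_{\Delta t}=e^{\Delta tL}$. Kostic, Lounici and Pontil [10] developed a general method for estimating operators $F(L)=T(A_{\Delta t})$, where $T$ is a Toeplitz symbol. For deterministic systems, such an $F$ is periodic along the imaginary axis, and they regard the Nyquist frequency $\pi/\Delta t$ as a limit on every empirical estimator; see also [6]. The restriction matters most for chaotic systems, whose spectrum is not confined to any band.

Existing sampling theory supports this view. Linear reconstruction needs a spectrum that does not overlap its translates [12, 17]. The Koopman sampling theorems of Zeng et al. [23, 24] need an invariant subspace on which the frequencies of $L$ lie in the Nyquist band. Other approaches go beyond that band by sampling irregularly [4, 20].

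In this paper we show that for chaotic systems the limit can be removed, with uniform sampling and unknown equations. Let $Y$ be a stationary signal. The unobserved sequence $(Y(s+j\Delta t))_j$ has, for every phase $s$, the same law $\nu$ as the observed one. We therefore consider the problem

$$
\min_Z\ \frac1{\Delta t}\,\mathbb E\int_0^{\Delta t}|\dot Z|^2dt\quad\text{subject to}\quad (Z(s+j\Delta t))_{j\in\mathbb Z}\sim\nu\ \text{ for all }s. \tag{1}
$$

Imposing the constraint only at $s=0$ gives linear interpolation. Imposing it at all phases gives $Y$ itself. The reason is that **a displacement across the flow grows exponentially along the samples, so an interpolant of finite action can only move along the flow.**

Several ingredients have precedents. Problem (1) is an analogue of Brenier's least action principle for incompressible fluids [3]. The recovery of undersampled periodic waveforms is classical [15]. Delay embeddings recover the sampled map for generic observables [1, 2, 19], and finiteness properties of analytic functions were used for identification in [18]. Hyperbolicity is known to force a commuting flow to be a time change [11, 14], and Lemma 3.3 adapts that mechanism. Those arguments compare two flows on a common state space. Here the observable need not be generic or give an embedding, and the competitor is an arbitrary random process.

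Section 2 introduces the setting. Section 3 classifies all competitors in (1) and proves the sampling theorem. Section 4 defines the empirical estimator, and Section 5 proves its consistency. Section 6 treats examples and shows that analyticity cannot be replaced by smoothness.

## 2 Sampled deterministic systems at equilibrium

**Flows and signals.** Let $M$ be a closed real-analytic submanifold of a Euclidean space, for instance $\mathbb R^d$. Let $a_1,\dots,a_q$ be commuting, complete, analytic vector fields on $M$, generating an action $(\Phi^u)_{u\in\mathbb R^q}$. Assume that the action preserves a probability measure $\pi$ with compact support $K$. For a fixed $v\in\mathbb R^q\setminus\{0\}$ and an analytic observable $f:M\to\mathbb R^p$, the dynamics and the signal are

$$X_t=\Phi^{tv}(X_0),\qquad X_0\sim\pi,\qquad Y(t)=f(X_t).$$

We assume that this flow is ergodic, and denote its generator on $\mathcal L^2_\pi$ by $L$. The main case is $q=1$, $v=1$, a single flow. Larger $q$ allows quasi-periodic motion and carrier waves.

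Write $\partial_uf=\frac{d}{dt}f\circ\Phi^{tu}|_{t=0}$, and set

$$Q(u,u')=\int\partial_uf\cdot\partial_{u'}f\,d\pi,\qquad Q(u)=Q(u,u).$$

We make two assumptions.

- **(A1)** For almost every $x$, the Oseledets space $E^0(x)$ of the Lyapunov exponent zero is spanned by $a_1(x),\dots,a_q(x)$.
- **(A2)** $Q$ is positive definite.

For $q=1$ they say that $\pi$ is a hyperbolic measure, possibly non-uniformly so, and that $f$ is not constant on $K$.

**The Nyquist interval.** The group of periods is

$$\Gamma=\{u\in\mathbb R^q: f\circ\Phi^u=f\text{ on }K\}.$$

It is closed and, by (A2), contains no line. Hence it is discrete. Define

$$
\Delta_*=\inf_{\gamma\in\Gamma\setminus\{0\}}\frac{Q(\gamma)}{2|Q(\gamma,v)|}\in(0,\infty]. \tag{2}
$$

The quotient is at least $\frac12\sqrt{Q(\gamma)/Q(v)}$, so a finite infimum is attained. Consequently,

$$
\Delta t<\Delta_*\iff Q(\Delta t\,v+\gamma)>Q(\Delta t\,v)\quad\text{for all }\gamma\in\Gamma\setminus\{0\}. \tag{3}
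$$

That is, $\Delta t\,v$ lies in the open Voronoi cell of $\Gamma$. Table 1 lists the cases worked out in Section 6.

| Signal | $q$ | $\Gamma$ | $\Delta_*$ |
|---|---|---|---|
| Sum of sinusoids with frequencies $\omega_i>0$ | any | $2\pi\mathbb Z^q$ | $\pi/\max_i\omega_i$ |
| Limit cycle signal of minimal period $P$ | 1 | $P\mathbb Z$ | $P/2$ |
| Chaotic amplitude on a carrier $\omega_c$ | 2 | $\{0\}\times2\pi\mathbb Z$ | $\pi/\omega_c$ |
| Aperiodic signal of a hyperbolic flow | 1 | $\{0\}$ | $\infty$ |

*Table 1: The Nyquist interval for different types of dynamics.*

**Sampling.** Let $S=\Phi^{\Delta t\,v}$, and define

$$h(x)=(f(S^jx))_{j\in\mathbb Z},\qquad \partial h(x)u=(\partial_uf(S^jx))_{j\in\mathbb Z}.$$

A subscript $\ell$ denotes restriction to the window $|j|\le\ell$, and derivatives of sequences are taken coordinatewise. The samples have law $\nu=h_*\pi$. If $\sigma$ is the left shift, then $h\circ S=\sigma\circ h$ and $Dh(Sx)DS(x)=\sigma Dh(x)$.

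A point $x\in K$ is *typical* if $\frac1n\sum_{j=0}^{n-1}\delta_{S^jx}\to\pi$ weakly. Typical points have dense orbits in $K$. Each $\Phi^u$ commutes with $S$ and preserves $\pi$, so it maps typical points to typical points. For typical $x$, equicontinuity gives

$$
\frac1n\sum_{j=0}^{n-1}|\partial_uf(S^j\Phi^{u'}x)|^2\to Q(u),\quad\text{uniformly for bounded }u,u'. \tag{4}
$$

In particular, $\partial h(x)$ is injective at typical points.

**Definition 2.1.** The lag $\Delta t$ is *non-resonant* if the following hold.

- **(R1)** $S$ is ergodic.
- **(R2)** For almost every $x$, $Dh(x)w=0$ implies $D(f\circ\Phi^u)(x)w=0$ for all $u\in\mathbb R^q$.

**Proposition 2.2.**

1. (R1) holds outside a countable set of lags, and for all lags if the flow is weakly mixing.
2. If the nonzero Lyapunov exponents are simple, then (R1) implies (R2).
3. If $q=1$, all but countably many lags are non-resonant.

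*Proof.* (R1) fails only if a nonzero multiple of $2\pi/\Delta t$ is an eigenfrequency of the flow. This gives (1).

For (2), the bundle $N=\ker Dh$ is $S$-invariant. By the Oseledets theorem applied to $N$, it is the sum of its intersections with the Oseledets spaces. It meets $E^0$ trivially because $\partial h$ is injective. So $N$ is a sum of Oseledets lines, and their exponents do not depend on $x$, by (R1). Each $\Phi^u$ preserves the Oseledets splitting. Hence $D\Phi^uN(x)=N(\Phi^ux)\subset\ker Df$ for almost all $(x,u)$, and continuity in $u$ gives (R2).

For (3), take $v=1$ and let $\mathcal V_x$ be the space of functions $u\mapsto D(f\circ\Phi^u)(x)w$. Choose $x_0\in K$ at which its dimension $r$ is maximal. The components of the functions in $\mathcal V_{x_0}$ span a finite-dimensional space of analytic functions. It has a basis $g_i(u)=u^{m_i}+O(u^{m_i+1})$ with distinct $m_i$.

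The function $\Delta t\mapsto\det(g_i(j\Delta t))_{i,j\ge1}$ is analytic. Its leading coefficient is the generalized Vandermonde determinant $\det(j^{m_i})\ne0$, so it has countably many zeros. For all other lags, $\operatorname{rank}Dh(x_0)=r$. The rank is lower semicontinuous and $S$-invariant, so under (R1) it is at least $r$ almost everywhere. Since $\operatorname{rank}Dh(x)\le\dim\mathcal V_x\le r$, equality holds, and this is (R2). ∎

**Tools from analytic geometry.** We use two published results.

- *Frisch's theorem* [8]. The ring of germs of real-analytic functions along a compact semianalytic subset of an analytic manifold is Noetherian.
- *Cell decomposition* [7]. Globally subanalytic sets include the compact semianalytic sets and are closed under Boolean operations, products and projections. Given finitely many of them, the ambient space has a finite cylindrical decomposition into $C^2$ cells such that each set is a union of cells. Cells are connected embedded submanifolds. Their projections onto an initial group of coordinates form a cell decomposition, and each cell projects onto its image by a submersion.

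## 3 Reconstruction of signals by least action

For a path $z:\mathbb R\to\mathbb R^p$, write $\mathbf z(s)=(z(s+j\Delta t))_{j\in\mathbb Z}$.

**Definition 3.1.** An *alias* is a random, locally absolutely continuous path $Z$ with three properties:

- its law is invariant under the time shift by $\Delta t$;
- $\mathbf Z(s)\sim\nu$ for every $s$;
- its action $\mathcal A(Z)=\frac1{\Delta t}\mathbb E\int_0^{\Delta t}|\dot Z|^2dt$ is finite.

We couple $Z$ with $X_0$ so that $\mathbf Z(0)=h(X_0)$. Such couplings exist by disintegration, and our statements hold for each of them. We say that *least action is exact* if every alias satisfies $\mathcal A(Z)\ge\mathcal A(Y)$, with equality only when $Z=Y$ almost surely.

Every stationary process of finite action whose samples have law $\nu$ is an alias. It need not come from a differential equation.

In Lemmas 3.2–3.5 the lag is non-resonant. There, and in the proofs of Theorem 3.6 and Corollary 3.7, we rescale $v$ so that $\Delta t=1$. Let $U$ be the intersection of $M$ with a closed ball containing $K$.

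**Lemma 3.2 (Finite window).** There is $\ell$ such that, for all $x,x'\in U$ and $w\in T_xM$,

$$h_\ell(x)=h_\ell(x')\Rightarrow h(x)=h(x'),\qquad Dh_\ell(x)w=0\Rightarrow Dh(x)w=0.$$

*Proof.* The components of $f(S^jx)-f(S^jx')$, $j\in\mathbb Z$, generate an ideal of germs along $U\times U$. By Frisch's theorem, finitely many of them generate it. The same argument applies to $D(f\circ S^j)(x)w$ along $\{(x,w)\in TM:x\in U,\ |w|\le1\}$. ∎

Fix this $\ell$ and put $m=p(2\ell+1)$. At typical points, the $m\times q$ matrix $\partial h_\ell$ has rank $q$.

**Lemma 3.3 (Slowly growing variations are neutral).** There is a set $K_0$ of typical points with $\pi(K_0)=1$ such that, for $x\in K_0$, every sequence $\zeta\in\operatorname{Im}Dh(x)$ of polynomial growth lies in $\operatorname{Im}\partial h(x)$.

*Proof.* Write $T_xM=E^s\oplus E^0\oplus E^u$, and let $\chi>0$ be smaller than the modulus of every nonzero exponent. Put $E=E^s$ and $E'=E^0\oplus E^u$. For almost every $y$ there is a finite $C(y)$, measurable in $y$, with two properties:

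- $|DS^i(y)w|\le C(y)e^{-\chi i}|w|$ for $w\in E(y)$ and $i\ge0$;
- every $\zeta\in Dh(y)(E\oplus E')$ equals $Dh(y)(w+w')$ for some $w\in E$, $w'\in E'$ with $|w|\le C(y)\max_{|j|\le\ell}|\zeta_j|$.

The second holds because, by Lemma 3.2, this maximum is a norm on the finite-dimensional space $\operatorname{Im}Dh(y)$.

By Poincaré recurrence, for almost every $x$ the numbers $C(S^{-i}x)$ are bounded along a sequence $i\to\infty$. Let $\zeta\in Dh(x)(E\oplus E')$ have polynomial growth. Decompose $\sigma^{-i}\zeta$ at $S^{-i}x$ and push the decomposition forward by $DS^i$. This gives

$$\zeta\in Dh(x)\big(w_i+E'(x)\big),\qquad |w_i|\le C(S^{-i}x)^2e^{-\chi i}\max_{|j|\le\ell}|\zeta_{j-i}|.$$

Along the sequence, $w_i\to0$. Hence $\zeta\in Dh(x)(E^0\oplus E^u)$.

Now repeat the argument with $S^{-1}$, $E=E^u$ and $E'=E^0$. We obtain $\zeta\in Dh(x)E^0$, which equals $\operatorname{Im}\partial h(x)$ by (A1). ∎

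By inner regularity we take $K_0$ to be a countable union of compact sets, so that $h(K_0)$ is Borel.

The map $h_\ell$ may be singular and many-to-one. The next lemma finds a region of its image where all preimages agree on the neutral directions.

**Lemma 3.4 (A regular chart).** There are a nonempty relatively open set $O\subset h_\ell(K)$, a $C^2$ submanifold $B\subset\mathbb R^m$ containing $O$, and a $C^2$ map $V:B\to\mathbb R^{m\times q}$ with values of rank $q$, such that the following hold for every $x\in K$ with $h_\ell(x)\in O$.

(a) If a continuous curve $\mathbf z$ in $h(K)$ is differentiable at $s_0$ and $\mathbf z(s_0)=h(x)$, then $\dot{\mathbf z}(s_0)\in\operatorname{Im}Dh(x)$.

(b) $\operatorname{Im}\partial h_\ell(x)\subset\operatorname{Im}V(h_\ell(x))$.

*Proof.* Consider the globally subanalytic set

$$W=\{x\in U:\ \operatorname{rank}\partial h_\ell(x)=q,\ \ \ker Dh_\ell(x)\subset\ker D(\partial h_\ell)(x)\}.$$

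Lemma 3.2 and (R2), differentiated in $u$, show that $\pi(W)=1$.

Each fibre $W\cap h_\ell^{-1}(c)$ is a finite union of connected $C^2$ manifolds. Their tangent vectors lie in $\ker Dh_\ell$, so $\partial h_\ell$ is constant on each of them. Therefore the set

$$\Sigma=\{(h_\ell(x),\partial h_\ell(x)):x\in W\}$$

has finite fibres over $\mathbb R^m$.

Take a cell decomposition compatible with $G=\{(h_\ell(x),\partial h_\ell(x),x):x\in U\}$ and with its subset given by $x\in W$. The induced cells of $\mathbb R^m$ are finitely many locally closed sets covering $h_\ell(K)$. So one of them, $B$, contains a nonempty relatively open subset $O$ of $h_\ell(K)$. Over $B$, the set $\Sigma$ is a finite union of graphs of $C^2$ maps $V_i$, with values of rank $q$.

To prove (a), note that the cell of $G$ corresponding to $x$ projects onto $B$ by a submersion. Thus there is a $C^2$ map $\varsigma$ from a neighbourhood of $h_\ell(x)$ in $B$ into $U$, with $h_\ell\circ\varsigma=\mathrm{id}$ and $\varsigma(h_\ell(x))=x$. For $s$ near $s_0$ we have $\mathbf z_\ell(s)\in O$, and Lemma 3.2 gives $\mathbf z(s)=h(\varsigma(\mathbf z_\ell(s)))$. The chain rule proves (a).

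To prove (b), consider the sets

$$O_i=\{c\in O:\ (c,V_i(c))=(h_\ell(x'),\partial h_\ell(x'))\text{ for some }x'\in K\}.$$

They are relatively closed because $K$ is compact. Their union is dense in $O$ because $K\cap W$ is dense in $K$. So they cover $O$, and some $O_i$ has nonempty interior. Replace $O$ by that interior and put $V=V_i$.

Let $x\in K_0$ with $c=h_\ell(x)\in O$, and choose $x'$ as in the definition of $O_i$. Then $h(x')=h(x)$. Applying (a) to $s\mapsto h(\Phi^{su}x')$ shows that the bounded sequence $\partial h(x')u$ lies in $\operatorname{Im}Dh(x)$. By Lemma 3.3, $\operatorname{Im}V(c)\subset\operatorname{Im}\partial h_\ell(x)$. Both spaces have dimension $q$, so they coincide. Finally, $K_0$ is dense in $K$ and $V$ is continuous with constant rank, so (b) holds for all $x$. ∎

**Lemma 3.5 (Lifting).** Let $x$ be typical, and let $z$ be a locally absolutely continuous path such that:

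(i) $\mathbf z(0)=h(x)$, and $\mathbf z(s)\in h(K)$ for all $s$;

(ii) for almost every $s$ there is $x_s\in K$ with $\mathbf z(s)=h(x_s)$ and $\dot{\mathbf z}(s)\in\operatorname{Im}\partial h(x_s)$;

(iii) $\liminf_n\frac1n\int_0^n|\dot z|^2<\infty$.

Then there is a unique continuous $\tau:[0,1]\to\mathbb R^q$ with $\tau(0)=0$ and $\mathbf z(s)=h(\Phi^{\tau(s)}x)$. It belongs to $H^1$ and satisfies

$$
\tau(1)\in v+\Gamma,\qquad \lim_{n\to\infty}\frac1n\int_0^n|\dot z|^2=\int_0^1Q(\dot\tau). \tag{5}
$$

*Proof.* The orbit of $x$ is dense in $K$, so

$$
h(\Phi^ux)=h(\Phi^{u'}x)\iff u-u'\in\Gamma. \tag{6}
$$

Since $\Gamma$ is discrete, two continuous lifts on an interval that agree at one point agree everywhere.

We first construct local lifts. Suppose that $\mathbf z(s_0)=h(\Phi^{u_0}x)$. The point $\Phi^{u_0}x$ is typical, so some $y=S^j\Phi^{u_0}x$ satisfies $h_\ell(y)\in O$. Let $c(s)=(\sigma^j\mathbf z(s))_\ell$. Near $s_0$ this curve lies in $O$. By (ii) and Lemma 3.4(b) at $S^jx_s$, it solves

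$$\dot c=V(c)\,b(s)$$

for some function $b$, which is integrable because $V$ has rank $q$.

The map $g(u)=h_\ell(\Phi^uy)$ is an immersion near $0$, with values in $O$. By Lemma 3.4(b) and equality of ranks, $V(g(u))=Dg(u)R(u)$ for a $C^1$ matrix function $R$. Solve $\dot u=R(u)b(s)$ with $u(s_0)=0$. Then $g(u(s))$ and $c(s)$ solve the same initial value problem. Since $V$ is locally Lipschitz, Grönwall's inequality shows that they coincide near $s_0$. By Lemma 3.2, $u_0+u(s)$ is an absolutely continuous lift near $s_0$.

Next, suppose that $\tau$ is a lift on $[0,s_*)$ with $s_*\le1$. For almost every such $s$,

$$\dot z(s+j)=\partial_{\dot\tau(s)}f(S^j\Phi^{\tau(s)}x)\quad\text{for all }j.$$

By (4), Fatou's lemma and (iii), $\int_0^{s_*}Q(\dot\tau)<\infty$. So $\tau$ has a limit at $s_*$, and the local construction continues it past $s_*$. Thus the lift exists on $[0,1]$ and lies in $H^1$.

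The uniformity in (4) now gives the limit in (5). Finally, $\mathbf z(1)=\sigma\mathbf z(0)=h(\Phi^vx)$, so $\tau(1)\in v+\Gamma$ by (6). ∎

We can now prove the main result.

**Theorem 3.6 (Sampling theorem).** Assume (A1) and (A2), and let $\Delta t$ be non-resonant.

1. Every alias has the form $Z(t)=f(\Phi^{\tau(t)}X_0)$. Here $\tau$ is a random $H^1_{\rm loc}$ path with $\tau(0)=0$ and $\tau(t+\Delta t)=\tau(t)+\Delta t\,v+\gamma$, for a random $\gamma\in\Gamma$. Moreover,
$$\mathcal A(Z)=\frac1{\Delta t}\,\mathbb E\int_0^{\Delta t}Q(\dot\tau)\,dt.$$
2. Least action is exact if and only if $\Delta t<\Delta_*$.
3. If $\Delta t<\Delta_*$, finitely many consecutive samples determine the whole signal. Precisely, typical points $x,x'$ with $h_\ell(x)=h_\ell(x')$ satisfy $f(\Phi^{tv}x)=f(\Phi^{tv}x')$ for all $t\in\mathbb R$.
4. If $\Delta t>\Delta_*$, another analytic flow produces identical samples and a signal whose spectral measure has a strictly smaller second moment. No estimator is consistent for both.

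*Proof.* We check that an alias almost surely satisfies the hypotheses of Lemma 3.5 with $x=X_0$. Condition (i) holds at rational $s$, and then at all $s$ because $h(K)$ is closed. Condition (iii) follows from Birkhoff's theorem.

By Fubini's theorem, almost surely, for almost every $s$,

$$\mathbf Z(s)\in h(K_0)\qquad\text{and}\qquad\sum_j\frac{|\dot Z(s+j)|^2}{1+j^2}<\infty.$$

For such $s$, choose $x_s\in K_0$ with $h(x_s)=\mathbf Z(s)$, and then $j$ with $h_\ell(S^jx_s)\in O$. Apply Lemma 3.4(a) to $\sigma^j\mathbf Z$ and shift back. This gives $\dot{\mathbf Z}(s)\in\operatorname{Im}Dh(x_s)$. The sequence $\dot{\mathbf Z}(s)$ has polynomial growth, so Lemma 3.3 gives (ii).

Lemma 3.5 yields $\tau$ on $[0,1]$. Extend it by $\tau(s+j)=\tau(s)+j\tau(1)$. Since $\tau(1)-v\in\Gamma$, the representation of $Z$ holds on all of $\mathbb R$. By Birkhoff's theorem, the limit in (5) has expectation $\mathcal A(Z)$. This proves (1).

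If $\Delta t<\Delta_*$, then Jensen's inequality and (3) give

$$
\int_0^1Q(\dot\tau)\ \ge\ Q(\tau(1))\ \ge\ Q(v)=\mathcal A(Y), \tag{7}
$$

with equality throughout only if $\tau(t)=tv$. So least action is exact.

If $\Delta t\ge\Delta_*$, choose $\gamma\in\Gamma\setminus\{0\}$ with $Q(v+\gamma)\le Q(v)$. The inequality can be taken strict when $\Delta t>\Delta_*$. The signal $f(\Phi^{t(v+\gamma)}X_0)$ has the same samples as $Y$, and differs from $Y$ by (6). Its action is $Q(v+\gamma)$, which is also the trace of the second moment of its spectral measure. This proves (2) and (4).

For (3), apply Lemma 3.5 to $x$ and $z(t)=f(\Phi^{tv}x')$. Condition (i) follows from Lemma 3.2, and (ii) is immediate. By (4), the limit in (5) equals $Q(v)$. Hence (7) forces $\tau(t)=tv$. ∎

In the chaotic case, uniqueness holds even without a selection principle.

**Corollary 3.7 (No Nyquist limit).** Let $q=1$, let $\pi$ be hyperbolic, and let $f$ be any analytic observable whose signal is not periodic. Then $\Delta_*=\infty$, and least action is exact at every non-resonant lag. At such a lag, $Y$ is also the only stationary alias whose time-$\Delta t$ shift is ergodic.

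*Proof.* Aperiodicity means $\Gamma=\{0\}$, which gives the first claims.

Let $Z$ be a stationary alias with ergodic unit shift. By Theorem 3.6(3) and (6), its lift $\tau$ does not depend on the choice of a typical preimage of $\mathbf Z(0)$. So $\tau$ is a function of $Z$ alone. This function is universally measurable, since its graph is the projection of a Borel set.

The lift of $Z(s+\cdot)$ is $\tau(s+\cdot)-\tau(s)$. For $s=1$ this is $\tau$ again, so $\tau$ is deterministic by ergodicity. Stationarity then gives $\tau(s+t)-\tau(s)=\tau(t)$ for all $s,t$. Since $\tau$ is continuous and $\tau(1)=v$, we conclude that $\tau(t)=tv$. ∎

Thus any smooth signal of any weakly mixing flow on a compact invariant set, in any dimension, that matches the sampled law of $Y$ also matches its law in continuous time.

**General ergodic flows.** When the full state is observed, the same principle is exact on a positive range of lags without hyperbolicity or analyticity. The bound is in the spirit of Yorke's period estimate [22].

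**Theorem 3.8.** Let $a$ be a complete $C^2$ vector field on $\mathbb R^d$ with flow $\Phi^t$, let $\pi$ be an ergodic invariant measure with compact support $K$, and let $f(x)=x$. Let $\beta$ be the maximum of $\|Da-Da^\top\|$ on the convex hull of $K$. Then (R1) holds and least action is exact for all $\Delta t<2\pi/\beta$ outside a countable set.

For a planar rotation with angular velocity $\omega$ we have $\beta=2\omega$. The bound is then the Nyquist interval $\pi/\omega$, so its constant is optimal.

*Proof.* We first define the exceptional set. Call a nonzero integrable complex vector field $b$ an eigenfield if $(\Phi^t)_*b=e^{i\omega t}b$ for all $t$. By ergodicity, finitely many eigenfields are pointwise independent either almost everywhere or almost nowhere. Take a maximal independent family $b_1,\dots,b_r$, with frequencies $\omega_i$.

Any eigenfield is $\sum_ig_ib_i$, and each nonzero $g_i$ is an eigenfunction of the flow with frequency $\omega_i-\omega$. Hence only countably many $\omega$ occur. The same holds for contravariant 2-tensor fields. Exclude the lags for which a nonzero multiple of $2\pi/\Delta t$ is one of these frequencies, and those violating (R1).

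At the remaining lags, every integrable $S$-invariant field $b$ of either type is flow invariant. Indeed, $t\mapsto(\Phi^t)_*b$ is a continuous periodic curve in $\mathcal L^1_\pi$, and all its nonconstant Fourier coefficients vanish.

Let $Z$ be an alias. Almost surely, $Z(s)\in K$ and $Z(s+\Delta t)=SZ(s)$ for all $s$. So $\xi(s)=\Phi^{-s}Z(s)$ is a $\Delta t$-periodic $H^1$ loop in $K$. Its law is invariant under $S$, and $\xi(s)\sim\pi$.

For almost every $s$, the conditional means of $\dot\xi(s)$ and $\dot\xi(s)\dot\xi(s)^\top$ given $\xi(s)$ are integrable $S$-invariant fields. They are therefore flow invariant. Expanding the square of $\dot Z=a(Z)+D\Phi^s\dot\xi$ and using this invariance, we get

$$\Delta t\,\big(\mathcal A(Z)-\mathcal A(Y)\big)=2\,\mathbb E\oint_\xi a\cdot dx+\mathbb E\int_0^{\Delta t}|\dot\xi|^2.$$

Let $c_j$ be the Fourier coefficients of $\xi$. Its harmonic extension to the unit disc lies in the convex hull of $K$ and has Dirichlet integral $2\pi\sum_j|j||c_j|^2$. By Stokes' theorem,

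$$\Big|\oint_\xi a\cdot dx\Big|\le\pi\beta\sum_j|j||c_j|^2\le\frac{\beta\Delta t}{4\pi}\int_0^{\Delta t}|\dot\xi|^2.$$

If $\beta\Delta t<2\pi$, then $\mathcal A(Z)\ge\mathcal A(Y)$. Equality forces $\xi$ to be constant, that is, $Z=Y$. ∎

## 4 Least action based empirical estimators

We observe $y_j=Y(j\Delta t)+\varepsilon_j$ for $0\le j<n$. The noise is either absent, or a centred stationary Gaussian sequence that is independent of $X_0$ and has correlations tending to zero. Its covariance is unknown. We assume that a bound on its variance is known, as well as a closed ball $\mathbb B\supset f(K)$.

To compare laws of sequences, we use the kernel

$$k(\mathbf y,\mathbf y')=\exp\Big(-\sum_j2^{-|j|}|y_j-y_j'|^2\Big)$$

on the compact space $\mathbb B^{\mathbb Z}$, with feature map $\phi$ into its reproducing kernel Hilbert space $\mathcal H$. This kernel is continuous and universal [5]. Hence the maximum mean discrepancy [9]

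$$\rho(\nu_1,\nu_2)=\Big\|\int\phi\,d(\nu_1-\nu_2)\Big\|_{\mathcal H}$$

metrizes weak convergence.

**Estimating the sampled law.** Extend the data periodically, and let $\tilde\nu_n$ be the empirical law of their $n$ shifts. Without noise, set $\hat\nu_n=\tilde\nu_n$.

With noise, consider all pairs $(\nu',g)$, where $\nu'$ is a law on $\mathbb B^{\mathbb Z}$ and $g$ is a centred Gaussian law on sequences satisfying the variance bound. Choose a pair for which $\nu'*g$ is closest to $\tilde\nu_n$ in a fixed metric for weak convergence, and set $\hat\nu_n=\nu'$.

**Proposition 4.1.** Under (R1), $\hat\nu_n\to\nu$ weakly, almost surely.

*Proof.* The product of an ergodic system and a mixing one is ergodic. So $\tilde\nu_n$ converges to the law of the observations, which settles the noiseless case.

The set of pairs is compact and convolution is continuous on it, so it remains to show that convolution is injective. Under $\nu'*g$, the cumulant generating function of a finite linear combination of coordinates is $\frac12\varrho t^2+O(|t|)$, where $\varrho$ is its variance under $g$. This determines $g$. Dividing characteristic functions then determines $\nu'$. ∎

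**Reconstructing the path.** Let $\mathcal Z_{n,N}$ be the set of continuous, $n\Delta t$-periodic, $\mathbb B$-valued paths that are linear between consecutive multiples of $\Delta t/N$. The empirical law of such a path at phase $s$ is $\nu_s[z]=\frac1n\sum_{i=0}^{n-1}\delta_{\sigma^i\mathbf z(s)}$. The penalized empirical version of (1) is

$$
J(z)=\frac1{n\Delta t}\int_0^{n\Delta t}|\dot z|^2dt+\frac\eta{\Delta t}\int_0^{\Delta t}\rho^2(\nu_s[z],\hat\nu_n)\,ds. \tag{8}
$$

It is continuous on a finite-dimensional compact set, so it has a minimizer.

> **Algorithm 1: Least action spectral estimator**
>
> **Require:** samples $(y_j)_{j<n}$, upsampling factor $N$, weight $\eta>0$, spectral filter $F$.
>
> 1. Compute $\hat\nu_n$.
> 2. Let $\hat z$ minimize (8) over $\mathcal Z_{n,N}$. Without noise, impose $z(j\Delta t)=y_j$ for $0\le j<n$.
> 3. Compute the Fourier coefficients $\hat c_j$ of $\hat z$ at the frequencies $\omega_j=2\pi j/(n\Delta t)$, $j\in\mathbb Z$.
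>
> **Ensure:** the path $\hat z$ and the matrix $\widehat W_F=\sum_jF(i\omega_j)\hat c_j\hat c_j^*$.

The target of $\widehat W_F$ is $W_F=(\langle F(L)f_\alpha,f_{\alpha'}\rangle_{\mathcal L^2_\pi})_{\alpha,\alpha'}$. Up to centring and transposition, this is the weighted cross-covariance on which the Toeplitz estimators of [10] are built, for the dictionary $f$. Here $F$ need not be periodic.

## 5 Statistical consistency beyond the Nyquist frequency

Let $N=N_n\to\infty$. Let $Y_n\in\mathcal Z_{n,N}$ interpolate $Y$ on the fine grid of $[0,(n-1)\Delta t]$ and return linearly to $Y(0)$ on the last sampling interval. This path is used only in the analysis. Put

$$\delta_n=\frac1{\Delta t}\int_0^{\Delta t}\rho^2(\nu_s[Y_n],\hat\nu_n)\,ds.$$

If $X_0$ is typical, then so is every $X_s$, and $\nu_s[Y_n]\to\nu$ for every $s$. By Proposition 4.1 and dominated convergence, $\delta_n\to0$ almost surely.

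**Theorem 5.1 (Consistency).** Assume the hypotheses of Theorem 3.6 with $\Delta t<\Delta_*$, or let the system and lag be as in Theorem 3.8. Almost surely, the following hold for every sequence $\eta_n\to\infty$ with $\eta_n\delta_n\to0$.

1. $\widehat W_F\to W_F$ for every continuous $F$ on $i\mathbb R$ with $|F(i\omega)|\le C(1+\omega^2)$.
2. Without noise,
$$\frac1{n\Delta t}\int_0^{n\Delta t}\big(|\hat z-Y|^2+|\dot{\hat z}-\dot Y|^2\big)\,dt\to0.$$

The same errors vanish if first $n\to\infty$ and then $\eta\to\infty$.

*Proof.* Take $\Delta t=1$. Fix a realization for which $X_0$ is typical and $\hat\nu_n\to\nu$. Linear interpolation does not increase action, so

$$
J(\hat z)\le J(Y_n)\le\frac1n\int_0^n|\dot Y|^2+O(1/n)+\eta_n\delta_n\longrightarrow\mathcal A(Y). \tag{9}
$$

Let $P_n$ be the uniform law on the $n$ pairs $(\hat z(i+\cdot),S^iX_0)$, $0\le i<n$. It is a law on $C(\mathbb R,\mathbb B)\times K$, where paths carry the topology of locally uniform convergence. Its path marginal is invariant under the unit shift. By (9) and the Arzelà–Ascoli theorem, the sequence $(P_n)$ is tight.

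Let $(Z,X)$ have the law of a limit point. Then $X\sim\pi$, and the law of $Z$ is invariant under the unit shift. Lower semicontinuity of the action gives $\mathcal A(Z)\le\mathcal A(Y)$.

By (9), the integral in the penalty of (8) is $O(1/\eta_n)$. Also, $\nu_s[\hat z]$ is the law of $\mathbf Z(s)$ under $P_n$. Hence in the limit $\mathbf Z(s)\sim\nu$ for almost every $s$, and for every $s$ by continuity. So $Z$ is an alias of least action, and it has the law of $Y$.

Consequently, for every real $t$,

$$\sum_je^{i\omega_jt}\hat c_j\hat c_j^*=\frac1n\int_0^n\hat z(s+t)\hat z(s)^\top ds\longrightarrow\mathbb E\,Y(t)Y(0)^\top.$$

Apply Lévy's continuity theorem to each quadratic form of these matrices. It shows that $\sum_j\hat c_j\hat c_j^*\delta_{\omega_j}$ converges weakly to the spectral measure of $Y$.

The traces of the second moments of these measures are the actions of $\hat z$. They converge to $\mathcal A(Y)$ by (9) and lower semicontinuity. Thus $\omega^2$ is uniformly integrable, and (1) follows.

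Without noise, the closed condition $Z(j)=f(S^jX)$ has $P_n$-probability at least $1-|j|/n$. So $\mathbf Z(0)=h(X)$ in the limit, and exactness shows that $Z$ is the signal started at $X$. This gives $\frac1n\int_0^n|\hat z-Y|^2\to0$.

Since $\dot Y$ and $\ddot Y$ are bounded, integration by parts gives $\frac1n\int_0^n(\dot{\hat z}-\dot Y)\cdot\dot Y\to0$. Together with the convergence of the actions, this proves (2).

Finally, the argument applies along subsequences. If the iterated limit failed, there would be $\eta_i\to\infty$ and $n_i\to\infty$ with $\eta_i\delta_{n_i}\to0$ and errors bounded away from zero. This is a contradiction. ∎

No mixing rate is needed in this theorem. When one is available, it gives an explicit choice of weight. Suppose that there is no noise, and that the centred time-lagged cross-covariances $C_j$ of $\phi(h(X_0))$ satisfy $\sum_j|\operatorname{tr}C_j|<\infty$. Then the empirical mean embedding along an orbit has mean square error $O(1/n)$. Since $\phi$ is Lipschitz for the weighted norm in $k$, replacing $Y$ by $Y_n$ changes this embedding by $O(1/N+1/n)$. Therefore $\mathbb E\delta_n=O(1/n+1/N^2)$, and the choice $\eta_n=N_n=\lceil\sqrt n\rceil$ is consistent in probability.

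## 6 Examples

**Quasi-periodic signals.** On the torus, take $f(\theta)=\sum_ib_i\cos\theta_i$ with $b_i\ne0$, and rationally independent frequencies $v=(\omega_i)$. Then $\Gamma=2\pi\mathbb Z^q$ and $Q(u)=\frac12\sum_ib_i^2u_i^2$. The Voronoi cell is a cube, and (3) becomes the classical condition $\Delta t\max_i|\omega_i|<\pi$.

**Simple attractor.** On a hyperbolic limit cycle, a signal of minimal period $P$ has $\Delta_*=P/2$. Only the fundamental frequency has to lie in the Nyquist band. All harmonics are then recovered, for all but countably many lags.

**Strange attractor.** In dimension three, an ergodic measure of positive entropy has one positive, one zero and one negative exponent. This follows from Ruelle's inequality [16], applied in both time directions. So (A1) holds and, by Proposition 2.2, every lag with ergodic $S$ is non-resonant. This covers every compactly supported ergodic measure of positive entropy of the forced Duffing oscillator studied in [10].

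The classical Lorenz flow is complete, because its quadratic terms conserve $|x|^2$. Its physical measure has positive entropy and is mixing [13, 21]. Hence every lag is non-resonant, and no observable that is non-constant on the attractor has a periodic signal. Corollary 3.7 and Theorem 5.1 therefore hold **for every $\Delta t>0$ and every non-constant analytic observable**. This includes the third coordinate, whose delay maps are never injective because of the symmetry of the equations.

**Modulated chaos.** Let $Y(t)=g(X_t)\cos(\omega_ct+\theta)$, where $X_t$ is the Lorenz flow, $g$ is analytic and non-constant on the attractor, and $\theta$ is uniform and independent of $X_0$. Here $q=2$, $Q$ is diagonal, and mixing gives $\Gamma=\{0\}\times2\pi\mathbb Z$. So $\Delta_*=\pi/\omega_c$, whatever the bandwidth of the amplitude.

**Smoothness is not enough.** Take the unit-time suspension of a planar horseshoe with its symmetric Bernoulli measure. Let $\psi$ be a smooth bump supported in $(0,1)$. A $C^\infty$ observable produces the signal

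$$Y(t)=\sum_{i\in\mathbb Z}b_i\,\psi(t-i-\theta),$$

with independent signs $b_i$ and a uniform phase $\theta$. The exponents are simple, $\Gamma=\{0\}$, and every irrational lag is non-resonant. Yet for $\Delta t>1$ the samples miss infinitely many pulses. Reversing the sign of one missed pulse gives another typical point with the same samples and a different signal. So Theorem 3.6 fails for $C^\infty$ observables.

## 7 Discussion

For the systems considered here, the sampling limit is set by the periods of the signal through formula (2), and not by its bandwidth. An aperiodic signal of a hyperbolic flow has no periods, and hence no such limit. Linear filters of a fixed dictionary cannot exploit this, because they see only the folded spectral measure. The missing information lies in the higher-order statistics of the samples, and least action extracts it.

Several questions remain open. We prove consistency but no convergence rate, and we expect the required sample size to grow quickly with the product of $\Delta t$ and the largest Lyapunov exponent. Problem (1) is linear in the law of $Z$, but (8) is not convex in the path. We have not studied how to minimize it efficiently, and we report no numerical experiments. We also do not know whether (R2) can be dropped when Lyapunov exponents are repeated, or what replaces (2) when the neutral directions do not come from commuting symmetries.
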